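# A Short Proof of the Mean Value Theorem for First Order Convex Approximations

Claude

*Autonomous unpublished manuscript*

Es wird ein kurzer Beweis des Mittelwertsatzes von Studniarski gegeben. Er betrifft Funktionen, die längs einer Strecke stetig sind und in deren inneren Punkten konvexe Approximationen erster Stufe besitzen, deren Werte in den beiden Richtungen der Strecke oberhalbstetig vom Punkt abhängen. Benutzt werden nur die Sätze von Weierstraß und Hahn-Banach. Die Oberhalbstetigkeit kann zu einer einseitigen Bedingung abgeschwächt werden.

Дано короткое доказательство теоремы Студнярского о среднем. Она относится к функциям, непрерывным вдоль отрезка и обладающим в его внутренних точках выпуклыми аппроксимациями первого порядка, значения которых на двух направлениях отрезка полунепрерывны сверху по точке. Используются только теоремы Вейерштрасса и Хана-Банаха. Полунепрерывность сверху можно ослабить до одностороннего условия.

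A short proof of Studniarski's mean value theorem is given. The theorem concerns functions which are continuous along a segment and have, at its inner points, first order convex approximations whose values in the two directions of the segment depend upper semicontinuously on the point. Only the theorems of Weierstrass and Hahn-Banach are used. The upper semicontinuity can be weakened to a one-sided condition.

## 1. Introduction

STUDNIARSKI [10: Theorem 1] proved a mean value theorem, in the form of an equality, for hemi-continuous functions with an upper semicontinuous family of first order convex approximations in the sense of IOFFE [5]. It contains the theorems of HIRIART-URRUTY [4] for convex functions and of LEBOURG [7] for locally Lipschitzian functions. The difficulty in imitating the proof of Rolle's theorem is that these approximations bound a function only from above, so that they give information at a minimum but not at a maximum. In [10] the maximum is treated in a separate proposition. That proposition is proved by contradiction, from a monotonicity theorem for Dini derivatives [1: Cor. XI.4.2] and a reflection of the variable. The approximations are then transferred twice to auxiliary functions.

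The proof given here dispenses with these steps. If the usual auxiliary function has no interior local minimum, then its minimum over every subinterval lies at an endpoint. Hence every point to the left or right of its maximum point is a one-sided minimum. This gives the two required inequalities, one on each side, and semicontinuity carries both to the maximum point. We thus obtain the theorem in full (Theorem 1). The same argument works under weaker assumptions (Theorem 2), which are met by every function that is hemi-continuous on the segment and Gâteaux differentiable at its inner points.

The auxiliary function and the final use of the Hahn-Banach theorem are as in [10]. Estimating a derivative at a one-sided minimum is the known way to prove the mean value *inequality* for Dini derivatives; see DIEWERT [2] and the account of LASSONDE [6: Prop. 1]. Our contribution is the use of the endpoint observation to obtain the two opposite inequalities *at the same interior point*. Related mean value theorems appear in [8, 11]. We have not had these two texts at hand, and the proof in [10] is the simplest earlier proof of Theorem 1 known to us.

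In what follows, $X$ is a real topological vector space with topological dual $X^*$. For distinct $a,b\in X$, the closed and open segments joining them are written $[a,b]$ and $]a,b[$. A real function $f$ is *hemi-continuous* on $[a,b]$ if $t\mapsto f(a+t(b-a))$ is continuous on $[0,1]$.

## 2. Convex approximations and one-sided minima

Let $f$ be a real function defined near $x\in X$. A *first order convex approximation* for $f$ at $x$ is a continuous sublinear function $\varphi: X\to\mathbf R$ such that

$$\limsup_{\lambda\downarrow0}\lambda^{-1}\bigl(f(x+\lambda h)-f(x)\bigr)\le\varphi(h)\quad\text{for all }h\in X. \tag{1}$$

Its subdifferential at zero is

$$\partial\varphi(0)=\{x^*\in X^*\mid \langle x^*,h\rangle\le\varphi(h)\ \text{for all }h\in X\}.$$

We use (1) only through the following immediate consequence, where $\alpha\in\mathbf R$:

$$\text{if } f(x+\lambda h)-\lambda\alpha\ge f(x)\text{ for all small }\lambda>0,\text{ then }\alpha\le\varphi(h). \tag{2}$$

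Two classical results will be needed.

*Weierstrass theorem:* a continuous real function on a compact interval attains its least and its greatest value.

*Hahn-Banach theorem* [9: Theorem 3.2]: if $\varphi$ is sublinear on a real vector space, then every linear functional which is defined on a subspace and is majorized there by $\varphi$ has a linear extension to the whole space majorized by $\varphi$.

## 3. The mean value theorem

**Theorem 1** (Studniarski [10]): *Let $[a,b]\subset A\subset X$ and $f: A\to\mathbf R$. Assume that*

a) *$f$ is hemi-continuous on $[a,b]$;*

b) *$]a,b[\,\subset\operatorname{int}A$, and a first order convex approximation $\varphi_x$ for $f$ is given at every $x\in\,]a,b[$;*

c) *$x\mapsto\varphi_x(b-a)$ and $x\mapsto\varphi_x(a-b)$ are upper semicontinuous on $]a,b[$.*

*Then*

$$f(b)-f(a)=\langle x^*,b-a\rangle\quad\text{for some } c\in\,]a,b[\ \text{ and }\ x^*\in\partial\varphi_c(0). \tag{3}$$

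**Proof:** Put $v=b-a$, $m=f(b)-f(a)$, $x_t=a+tv$ and $g(t)=f(x_t)-tm$. Then $g$ is continuous on $[0,1]$ and $g(0)=g(1)$. For $t\in\,]0,1[$, we apply (2) with $(h,\alpha)=\pm(v,m)$ and get

$$m\le\varphi_{x_t}(v)\quad\text{if } g\ge g(t)\text{ just to the right of }t, \tag{4}$$

$$-m\le\varphi_{x_t}(-v)\quad\text{if } g\ge g(t)\text{ just to the left of }t. \tag{5}$$

We seek $r\in\,]0,1[$ at which both inequalities hold. If $g$ has a local minimum point in $]0,1[$, we take it as $r$.

Otherwise, *the minimum of $g$ over every closed subinterval is attained at an endpoint.* In particular, $g(0)=g(1)$ is the least value of $g$, so the greatest value is taken at some $r\in\,]0,1[$. For any other $t\in\,]0,1[$ we have $g(t)\le g(r)$, so the minimum of $g$ over the interval with endpoints $t$ and $r$ is $g(t)$. Thus (4) applies at every $t\in\,]0,r[$, and (5) at every $t\in\,]r,1[$. Letting $t\uparrow r$ and $t\downarrow r$, respectively, we obtain both inequalities at $r$ by c).

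With $c=x_r$, the two inequalities say that the linear functional $sv\mapsto sm$ on the line $\mathbf Rv$ is majorized by $\varphi_c$. By the Hahn-Banach theorem it has a linear extension $x^*\le\varphi_c$ to $X$. This extension is continuous because $-\varphi_c(-h)\le\langle x^*,h\rangle\le\varphi_c(h)$. Hence $x^*\in\partial\varphi_c(0)$ and $\langle x^*,v\rangle=m$ ■

The proof is now complete. It has used less than was assumed, and so it also yields the following statement.

**Theorem 2:** *Let $f: [a,b]\to\mathbf R$ be hemi-continuous, and let a continuous sublinear function $\varphi_x: X\to\mathbf R$ be given for every $x\in\,]a,b[$. Assume that, for every such $x$ and for $h=\pm(b-a)$,*

b′) $\displaystyle\liminf_{\lambda\downarrow0}\lambda^{-1}\bigl(f(x+\lambda h)-f(x)\bigr)\le\varphi_x(h)$;

c′) $\displaystyle\liminf_{\lambda\downarrow0}\varphi_{x-\lambda h}(h)\le\varphi_x(h)$.

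*Then* (3) *holds.*

**Proof:** Condition b′) gives (2) for $h=\pm v$, and therefore (4) and (5). Assumption c) was used only in the passage to the limit at $r$. There the inequality in (4) holds for *all* $t\in\,]0,r[$, so c′) gives

$$m\le\liminf_{t\uparrow r}\varphi_{x_t}(v)\le\varphi_{x_r}(v).$$

Likewise,

$$-m\le\liminf_{t\downarrow r}\varphi_{x_t}(-v)\le\varphi_{x_r}(-v).$$

The rest of the proof is unchanged ■

**Remarks:** 1. Let $f$ be hemi-continuous on $[a,b]$ and Gâteaux differentiable at each point of $]a,b[$, and take $\varphi_x=f'(x)$. Assumption c) requires $t\mapsto\langle f'(x_t),v\rangle$ to be continuous. Assumption c′), however, always holds, since a derivative has the intermediate value property by Darboux's theorem. Thus the assumptions of Theorem 2 cover the classical mean value theorem.

For example, let $f(x)=x^2\sin(x^{-2})$, $f(0)=0$, and $[a,b]=[-1,1]$. Theorem 2 applies. No choice of approximations satisfies the assumptions of Theorem 1, because $\varphi_x(1)\ge f'(x)$ and $f'$ is unbounded above near $0$.

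2. Neither half of c′) can be omitted. Following [10], take $f(x)=-|x|$, with $\varphi_x(h)=h$ for $x<0$ and $\varphi_x(h)=-h$ for $x\ge0$. On $[-1,1]$ all the assumptions of Theorem 2 hold except c′) for $x=0$, $h=b-a$, and (3) is false. Interchanging $a$ and $b$ deals with the other half.

3. The Hahn-Banach step is part of the content of the theorem. Indeed, let $\varphi$ be continuous and sublinear, and let $v\ne0$. Theorem 1 with $f=\varphi_x=\varphi$, $a=0$ and $b=\pm v$ gives elements of $\partial\varphi(0)$ taking the values $\varphi(v)$ and $-\varphi(-v)$ at $v$. Their convex combinations take every value in between, which is exactly the extension property used above.

## 4. Applications

Since Theorem 1 has been proved in its original form, its consequences in [10] follow as they do there. One of them needs less. Before c) is invoked, our proof has already produced a point of $]0,1[$ at which the inequality in (4) holds. We therefore recover the following form of the known mean value inequality (cf. [2, 6]).

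**Corollary:** *Under assumptions* a) *and* b) *of Theorem 1, there is $c\in\,]a,b[$ with $f(b)-f(a)\le\varphi_c(b-a)$.*

This removes the semicontinuity assumption from [10: Prop. 3], which extends the optimality criterion of DYCKHOFF [3].

**Proposition:** *Let $U\subset X$ be convex with nonempty interior, let $\bar x\in U$, and let $f: U\to\mathbf R$ be hemi-continuous on every segment in $U$. Suppose that at each $y\in(\operatorname{int}U)\setminus\{\bar x\}$ the function $f$ has a first order convex approximation $\varphi_y$ with $\varphi_y(\bar x-y)\le0$. Then $f(\bar x)\le f(x)$ for all $x\in U$.*

**Proof:** Let $x\in(\operatorname{int}U)\setminus\{\bar x\}$. Then $]x,\bar x[\,\subset\operatorname{int}U$, and the Corollary gives $c\in\,]x,\bar x[$ with $f(\bar x)-f(x)\le\varphi_c(\bar x-x)$. The right-hand side is nonpositive, since $\bar x-x$ is a positive multiple of $\bar x-c$. Hence $f\ge f(\bar x)$ on $\operatorname{int}U$.

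If $x\in U\setminus\operatorname{int}U$, choose $u\in\operatorname{int}U$. Then $]x,u[\,\subset\operatorname{int}U$, and hemi-continuity on $[x,u]$ gives $f(x)\ge f(\bar x)$ ■
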